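\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=red!80!black,citecolor=blue]{hyperref}
\usepackage{xcolor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bth}{\boldsymbol{\theta}}
\allowdisplaybreaks

\title{The Optimal Compute Exponent for Sparse Power-Law Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast any algorithm can reduce the test loss with compute in the sparse-feature model of Sous and Winer. The model has infinitely many independent coordinates, activation probabilities $j^{-1-\alpha_1}$, covariance spectrum $j^{-1-\alpha}$, and a noiseless linear teacher with i.i.d.\ weights, which we take to be symmetric. When inputs are stored as sparse lists and each read or arithmetic operation has unit cost, the optimal loss at budget $C$ is of order $C^{-\alpha/(1+|\alpha_1|)}$. Our bounds match up to constants for $\alpha_1\neq0$ and up to a logarithmic factor for $\alpha_1=0$. At a fixed spectrum, the exponent is therefore largest when activations follow Zipf's law. The upper bound comes from one pass of preconditioned SGD that knows $\alpha$ and $\alpha_1$, and it improves the exponent $\alpha/(3+\alpha_1)$ previously obtained for $\alpha_1>0$. The main work is the lower bound for $\alpha_1<0$, which holds even when the learner sees exact labels and chooses adaptively which entries to read. If the predictor must be a linear readout of a Gaussian embedding, whose entries also cost one unit to read, the optimal exponent is $\alpha/\max\{2,1+\alpha_1\}$.
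\end{abstract}

\section{Introduction}

Neural scaling laws relate the test loss $\ell$ to the number of parameters $N$, the number of examples $D$, and the training compute $C$~\citep{kaplan,hoffmann}. Of the three, compute is usually the resource that is fixed in advance. A compute-optimal law is then obtained in two steps: one fixes a training method with a cost such as $C\propto ND$, and one optimizes over $N$ and $D$. The resulting exponent describes that method. It does not say what the data would allow a better method to do.

Sous and Winer~\citep{sw} recently proposed a solvable model in which coordinate $j$ has variance $j^{-1-\alpha}$ but is nonzero only with probability $j^{-1-\alpha_1}$. They find two regimes. For $\alpha_1\le0$ the loss scales with $N$ and $D$ as it does for dense data. For $\alpha_1>0$ many coordinates are never observed, and the data exponent drops to $\alpha/(1+\alpha_1)$. In the second regime they derive the compute exponent $\alpha/(3+\alpha_1)$ from the cost of a direct least-squares solve, and conclude that sparser data use compute more efficiently. They note that another solver may give another exponent.

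We ask how large that exponent can be. In a sparse model the question has two sides, because rare activations make each example cheaper to read and also make informative examples harder to find. We show that these two costs determine the optimal exponent. Sparsity helps throughout the regime $\alpha_1<0$, where the laws in $N$ and $D$ show no trace of it. At a fixed spectrum it hurts throughout the regime $\alpha_1>0$.

In the model and cost accounting of Section~\ref{sec:problem}, we prove the following.
\begin{itemize}[leftmargin=*,nosep]
\item The optimal compute exponent over all learners is $\alpha/(1+|\alpha_1|)$. The rate is sharp up to constants when $\alpha_1\ne0$, and up to a logarithmic factor when $\alpha_1=0$.
\item For $\alpha_1<0$, a learner with budget $C\le k^2$ gains only $O(Ck^{\alpha_1})$ nats about the signs of the typical teacher weights at indices of order $k$. This holds with exact labels, adaptive reads, free knowledge of where the nonzeros are, and unlimited computation.
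\item One pass of diagonally preconditioned SGD attains the optimal exponent for all admissible parameters, given $\alpha$ and $\alpha_1$.
\item Among linear readouts of the Gaussian embedding used in~\citep{sw}, the optimal exponent is $\alpha/\max\{2,1+\alpha_1\}$. The embedding lowers the exponent exactly when $-1<\alpha_1<1$.
\end{itemize}

\paragraph{Related Work.}
Compute exponents in power-law regression have been derived for least squares and SGD~\citep{maloney,bordelon,paquette,lin}, and improved by momentum and sign updates~\citep{ferbach,kim}. These results concern specified methods. Wan and Fang~\citep{wan} prove a lower bound for a class of preconditioned momentum methods. The closest lower bounds that hold for all algorithms come from learning with limited attribute observation~\citep{cesa,hazan}. They use specially constructed distributions and norm-bounded predictors, whereas our distribution is fixed and the only noise is the part of an example that has not been read. The model and the unobserved-coordinate argument for $\alpha_1\ge0$ are due to~\citep{sw}. Appendix~\ref{app:related} discusses further work and the origins of our tools.

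\section{Statement of Problem}\label{sec:problem}

\subsection{Learning from Sparse Data under a Budget}

\subsubsection{Data Generation Process}
Fix $\alpha_1\ge-1$ and $\alpha_2$ with $\alpha:=\alpha_1+\alpha_2+1>0$. The number $\alpha$ is the model-size exponent $\alpha_N$ of~\citep{sw}. We write
\[
s=1+\alpha_1,\quad \bar s=\max\{1,s\},\quad \beta=\frac{1+\alpha_2}{2},\quad
p_j=j^{-s},\quad a_j=j^{-\beta},\quad \lambda_j=p_ja_j^2=j^{-1-\alpha}.
\]
An input $\bx=(x_j)_{j\ge1}$ has independent coordinates. Coordinate $j$ equals $\pm a_j$ with probability $p_j/2$ each and is zero otherwise. The label is $y=\sum_jw_jx_j$. The teacher weights $w_j$ are i.i.d.\ with variance one, and are independent of the inputs.

This is the model of~\citep{sw} in infinite ambient dimension, the limit in which its power laws are not truncated. We add one assumption, that the law of $w_j$ is symmetric. Gaussian and $\pm1$ teachers both qualify.

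The loss of a trained predictor $\hat y$ is $\ell=\E(\hat y(\bx)-y)^2$, averaged over the teacher, the training run and a new input. The functions $x_j/\sqrt{\lambda_j}$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\ell\ \ge\ \sum_j\lambda_j\,\E(\hat w_j-w_j)^2,\qquad
\hat w_j:=\lambda_j^{-1}\E_{\bx}[\hat y(\bx)x_j],
\end{equation}
with equality for linear predictors.

\subsubsection{Compute Model}
A \emph{learner} is a randomized algorithm that knows the model parameters and has an unlimited supply of independent examples. An example is stored as its label and the list of pairs $(j,x_j)$ with $x_j\ne0$, in increasing order of $j$. It costs one unit to read a label, to read a list element at any position, to access memory, or to perform an arithmetic operation on reals (powers included). A learner has \emph{budget} $C$ if it spends at most $C$ units on every run. Its output may be any square-integrable function of $\bx$ determined by what it has read and by its random seed.

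\paragraph{Interpretation: What the Lower Bounds Charge For.}
Our lower bounds on general learners use only two facts: the learner touches at most $C$ examples, and it reads at most $C$ of their nonzero values. They remain true if arithmetic and memory are free, and if touching an example reveals its label and its entire support. They therefore apply to every architecture and optimizer. Since the examples are i.i.d., we may number them in order of first use and assume that only the first $C$ are touched.

\subsection{Main Goals}
Let $\ell^\star(C)$ be the infimum of the loss over learners with budget $C$. We seek the order of $\ell^\star(C)$ as $C\to\infty$, and the price of keeping the random-feature architecture of~\citep{sw}. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha_1$, $\alpha_2$ and the law of $w_1$. Logarithms are natural. The proofs are in Appendices~\ref{app:upper}--\ref{app:embedding}.

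\section{Compute-Optimal Scaling over All Learners}

\subsection{Prior Results: The Frontier of a Direct Solve}
In~\citep{sw}, reaching loss $N^{-\alpha}$ takes $N$ features and $D\asymp N^{\bar s}$ examples, and training is charged $ND\min\{N,D\}$. For $\alpha_1>0$ this gives $C\asymp N^{3+\alpha_1}$, and hence the exponent $\alpha/(3+\alpha_1)$. Even a solver that touched each entry of the feature matrix only once would need $C\asymp N^{2+\alpha_1}$.

\subsection{Upper Bound: One Pass of Preconditioned SGD}
Let $N\ge2$ be a power of two, and start from $\hat\bw=0$. For $k=2,4,\dots,N$ in turn, take $\lceil2(\alpha+1)k^{\bar s}\rceil$ new examples. For each of them, update
\begin{equation}\label{eq:sgd}
\hat w_j\ \leftarrow\ \hat w_j+\frac{x_j}{2k^{\bar s}\lambda_j}\Big(y-\sum_{i\le k}\hat w_ix_i\Big),\qquad j\le k.
\end{equation}
An update involves only the active coordinates up to $k$.

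\begin{proposition}[One-Pass Scaling]\label{prop:upper}
The iteration~\eqref{eq:sgd} uses $D\asymp N^{\bar s}$ examples and has loss at most $(1+3/\alpha)N^{-\alpha}$. With a stopping rule that changes the loss by $O(e^{-N/3})$, it runs within a budget of order
\[
N^{\bar s}\sum_{j\le N}p_j\ \asymp\
\begin{cases}N^{1+|\alpha_1|},&\alpha_1\ne0,\\ N\log N,&\alpha_1=0.\end{cases}
\]
\end{proposition}

\noindent\textit{Interpretation.}
For $\alpha_1<0$ the learner reads about $N$ examples with $N^{|\alpha_1|}$ relevant entries each. For $\alpha_1>0$ it reads about $N^{1+\alpha_1}$ examples with $O(1)$ entries each on average. The proposition includes the range $\alpha_2<-1$, where~\citep{sw} finds that rare spikes can destabilize gradient descent.

\subsection{Lower Bounds}

\subsubsection{Strongly Sparse Regime ($\alpha_1\ge0$)}
Here it is enough to count examples, as in~\citep{sw}.

\begin{proposition}[Unobserved Coordinates]\label{prop:unseen}
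If $\alpha_1\ge0$, every learner that touches at most $C$ examples has loss $\ell\gtrsim C^{-\alpha/(1+\alpha_1)}$.
\end{proposition}

\subsubsection{Weakly Sparse Regime ($-1\le\alpha_1<0$)}
In this regime, counting examples gives much less than we need. We must also exclude learners that read a small part of each of many examples. Such a learner can use the label to decide which examples deserve attention and which entries to read next. Since the label is an exact real number, there is no a priori bound on the information in one example.

Fix $0<h_1\le h_2$ with $p_*:=\P(h_1\le|w_1|\le h_2)>0$. For an integer $k$, let
\[
B=\{j:\ k<j\le2k,\ h_1\le|w_j|\le h_2\},\qquad \mathbf b=(\operatorname{sign}w_j)_{j\in B}.
\]
We hide only $\mathbf b$. Let $\mathcal W$ consist of all magnitudes $|w_j|$, all weights outside $B$, the supports of the examples, their entries in coordinates with $w_j=0$, and the learner's seed. Given $\mathcal W$, the vector $\mathbf b$ is uniform. The \emph{transcript} is everything that the learner reads.

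\begin{lemma}[Information per Read]\label{lem:info}
Let $-1\le\alpha_1<0$. There is a constant $A_0\ge1$ with the following property. For every learner with budget $C\le k^2$, outside a $\mathcal W$-measurable event whose probability tends to zero uniformly as $k\to\infty$, the mutual information computed conditionally on the value of $\mathcal W$ satisfies
\[
I(\mathbf b;\mathrm{transcript})\ \le\ A_0\,C\,k^{\alpha_1}.
\]
\end{lemma}

\begin{theorem}[Weakly Sparse Lower Bound]\label{thm:lower}
If $-1\le\alpha_1<0$, every learner with budget $C$ has loss $\ell\gtrsim C^{-\alpha/(1-\alpha_1)}$.
\end{theorem}

\begin{remark}[Intuition]
The following heuristic explains the bound. An example has about $n=k^{|\alpha_1|}$ active coordinates up to $2k$. Put $\gamma=\alpha/|\alpha_1|$. After $t\le n$ reads, the unread part of the label has variance at least of order $t^{-\gamma}$, while the hidden terms that have been read have total variance at most of order $tn^{-1-\gamma}$. The signal-to-noise ratio is thus at most of order $(t/n)^{1+\gamma}$. For $t>n$ it grows polynomially in $t/n$. Information is the logarithm of one plus this ratio, so it is $O(t/n)$ for all $t$. Learning $k$ signs should therefore take $kn$ reads. The proof must handle non-Gaussian noise and a learner that stops at moments when the noise is atypical. It does so by showing that the score of the unread part is a martingale with controlled increments.
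\end{remark}

\subsection{The Optimal Frontier}
Propositions~\ref{prop:upper} and~\ref{prop:unseen} and Theorem~\ref{thm:lower} combine to give the main result.

\begin{theorem}[Optimal Compute Scaling]\label{thm:main}
In the setting of Section~\ref{sec:problem}, for every $\alpha_1\ge-1$ with $\alpha_1\neq0$,
\[
\boxed{\ \ell^\star(C)\ \asymp\ C^{-(\alpha_1+\alpha_2+1)/(1+|\alpha_1|)}.\ }
\]
For $\alpha_1=0$ we have $C^{-\alpha}\lesssim\ell^\star(C)\lesssim(C/\log C)^{-\alpha}$.
\end{theorem}

\begin{corollary}[Zipf's Law Maximizes the Exponent]\label{cor:zipf}
Fix either $\alpha>0$ or $\alpha_2>0$. The optimal exponent $\alpha/(1+|\alpha_1|)$ is strictly increasing in $\alpha_1$ on $[-1,0]$ and strictly decreasing on $[0,\infty)$. Its unique maximum is at $p_j=1/j$.
\end{corollary}

\begin{remark}[Effect of Sparsity]
For $\alpha_1>0$ the optimal exponent is $1+\alpha_2/(1+\alpha_1)$. The direct-solve exponent increases with $\alpha_1$ when $\alpha_2<2$, so the two trends are opposite for $0<\alpha_2<2$. At the values $(\alpha_1,\alpha_2)=(1,0.3)$ used in the experiments of~\citep{sw}, the exponent rises from $0.575$ to $1.15$ and can rise no further. For dense inputs ($\alpha_1=-1$), the allocation $N\asymp D\asymp C^{1/2}$ is optimal among all learners.
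\end{remark}

\section{Compute-Optimal Scaling under a Gaussian Embedding}
The learner~\eqref{eq:sgd} works in the original coordinates. We now require the predictor to have the form used in~\citep{sw}, namely $\hat y(\bx)=\bth^\top\bu\bx$. Here $\bu$ has i.i.d.\ centered Gaussian entries and is independent of the data and the teacher. Its scale can be absorbed into $\bth$, so we take unit variance. The learner may use any finite number of rows. It reads the examples as before, and pays one unit for each entry of $\bu$ that it reads. Let $\ell^\star_{\bu}(C)$ be the optimal loss.

\begin{theorem}[Cost of the Embedding]\label{thm:embedding}
In the setting of Section~\ref{sec:problem}, for every $\alpha_1\ge-1$,
\[
(C\log^2C)^{-\alpha/2}+C^{-\alpha/\bar s}\ \lesssim\ \ell^\star_{\bu}(C)\ \lesssim\ (C/\log C)^{-\alpha/2}+C^{-\alpha/\bar s}.
\]
The optimal exponent is therefore $\alpha/\max\{2,1+\alpha_1\}$. The first term of the lower bound holds even if the learner is given $\bw$.
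\end{theorem}

\noindent\textit{Interpretation.}
Expressing $N$ learned weights through a dense random embedding takes about $N^2$ reads, however wide the embedding is. This cancels the saving from sparsity until the search for rare coordinates becomes more expensive, at $\alpha_1=1$. Table~\ref{tab:cost} collects the costs.

\begin{table}[h]
\centering
\caption{Compute needed for loss $N^{-\alpha}$. The first cost column combines the loss law and the cost proxy of~\citep{sw}. The entries $N^2$ hold up to logarithmic factors.}
\label{tab:cost}
\smallskip
\begin{tabular}{lccc}
\toprule
Regime & Direct solve & Optimal, Gaussian embedding & Optimal, all learners\\
\midrule
$-1\le\alpha_1<0$ & $N^3$ & $N^2$ & $N^{1-\alpha_1}$\\
$\alpha_1=0$ & $N^3$ & $N^2$ & between $N$ and $N\log N$\\
$0<\alpha_1\le1$ & $N^{3+\alpha_1}$ & $N^2$ & $N^{1+\alpha_1}$\\
$\alpha_1>1$ & $N^{3+\alpha_1}$ & $N^{1+\alpha_1}$ & $N^{1+\alpha_1}$\\
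\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
In the sparse-feature model with sparse storage, the optimal compute exponent is $\alpha/(1+|\alpha_1|)$. When activations are more frequent than Zipf's law, the bottleneck is reading the examples, and adaptive partial reading cannot avoid it. When they are less frequent, the bottleneck is finding the rare coordinates. A one-pass method attains the exponent on both sides.

\paragraph{Limitations.}
We leave open the logarithmic factor at $\alpha_1=0$ and the logarithmic factors in Theorem~\ref{thm:embedding}. Our upper bounds use the sparse inputs and the values of $\alpha$ and $\alpha_1$, so they do not apply to a learner that sees only the embedded features. The proof of Theorem~\ref{thm:lower} uses the symmetry of the teacher. It also uses the infinite tail of coordinates, which prevents an exact label from identifying its example. We count operations on real numbers and not on bits, and we do not treat label noise or nonlinear teachers.

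\appendix

\section{Additional Related Work}\label{app:related}
Zhou, Ma and Ge~\citep{zhou} study independent power-law activations with unit amplitudes, and bound the loss of the minimum-norm solution in terms of the sample size. Everett and Paquette~\citep{everett} analyze momentum under sparse updates. Kukliansky and Shamir~\citep{kukliansky} show that, for norm-bounded regression, sampling attributes according to their second moments can improve on the worst-case bounds of~\citep{hazan}. A worst-case lower bound therefore does not settle the cost of a particular anisotropic distribution.

The iteration~\eqref{eq:sgd} combines two known ideas: coordinatewise step sizes for sparse data~\citep{duchi}, and SGD on a growing set of coordinates~\citep{zhang}. Bounding the information gained by each adaptive measurement is a standard strategy; see~\citep{arias}. Lemma~\ref{lem:density} uses the classical saddlepoint method~\citep{daniels}. The identity that makes the score a martingale is the one behind the Blachman--Stam inequality~\citep{blachman}. The new step is Lemma~\ref{lem:single}, which bounds the information in a noiseless example by a linear function of the number of adaptive reads.

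\section{One-Pass SGD}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Consider stage $k$, and put $\eta=1/(2k^{\bar s})$ and $e_j=w_j-\hat w_j$. Let
\[
\mathcal E=\sum_{j\le k}\lambda_je_j^2,\qquad \mathcal E_{>}=\sum_{j>k}\lambda_jw_j^2.
\]
The residual on a new example is $r=\sum_je_jx_j$. Condition on $\bw$ and the past. By independence of the coordinates,
\[
\E[x_jr]=\lambda_je_j,\qquad
\E[x_j^2r^2]\le\lambda_j\big(\lambda_je_j^2/p_j+\mathcal E+\mathcal E_>\big).
\]
The update replaces $e_j$ by $e_j-\eta x_jr/\lambda_j$ for $j\le k$. Since $1/p_j\le k^s$, the new value of $\mathcal E$ has conditional mean at most
\[
\big(1-2\eta+\eta^2(k^s+k)\big)\mathcal E+\eta^2k\,\mathcal E_>
\ \le\ (1-\eta)\mathcal E+\tfrac\eta2\,\mathcal E_>.
\]
The stage has at least $(\alpha+1)/\eta$ steps, and $\E\mathcal E_>\le k^{-\alpha}/\alpha$. The loss $\ell_k$ after stage $k$ therefore satisfies
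\[
\ell_k\le2^{-\alpha-1}\ell_{k/2}+\frac{3}{2\alpha}k^{-\alpha},
\]
where $\ell_1=\sum_j\lambda_j\le1+1/\alpha$ is the initial loss. Induction gives $\ell_k\le(1+3/\alpha)k^{-\alpha}$. The stage lengths sum to $\Theta(N^{\bar s})$.

An example in stage $k$ costs $O(1)$, plus $O(1)$ for each active coordinate up to $k$. The total number of these active coordinates is a sum of independent Bernoulli variables. Its mean $\mu$ satisfies $\mu\ge N$ and $\mu\asymp N^{\bar s}\sum_{j\le N}p_j$. Stop and output zero if the count exceeds $2\mu$. This event has probability at most $e^{-\mu/3}$ and is independent of $\bw$, so it adds at most $e^{-N/3}\ell_1$ to the loss. The cost is now $O(\mu)$ on every run.
\end{proof}

\section{Lower Bounds for General Learners}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:unseen}}
\begin{proof}
If $j\ge(2C)^{1/s}$, then coordinate $j$ vanishes in all of the first $C$ examples with probability at least $1-Cp_j\ge1/2$. On that event $w_j$ is independent of $\hat w_j$. By~\eqref{eq:bessel},
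$\ell\ge\frac12\sum_{j\ge(2C)^{1/s}}\lambda_j\gtrsim C^{-\alpha/s}$.
\end{proof}

\subsection{The Density of the Unread Terms}
In this subsection and the next, fix $\kappa>1/2$ and $K\ge1$, and put $\gamma=2\kappa-1>0$. Implied constants depend only on $\kappa$ and $K$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Given positive coefficients $c_r$ and a set $U\subset\mathbb N$, let $f_U$ be the density of $\sum_{r\in U}\epsilon_rc_r$, and let $\psi_U=f_U'/f_U$.

\begin{lemma}[Log-Concavity in the Bulk]\label{lem:density}
There are $\varepsilon_0>0$ and $t_0$ such that the following holds for all $t\ge t_0$. Suppose that $U$ omits exactly $t$ positive integers, including all those up to $t/2$, and that $K^{-1}r^{-\kappa}\le c_r\le Kr^{-\kappa}$ for $r\in U$. Then $f_U$ exists and is smooth and even, and
\[
f_U(0)\asymp\|f_U\|_\infty\asymp t^{\gamma/2}.
\]
Moreover, $f_U(v)>0$ and $-\psi_U'(v)\asymp t^\gamma$ whenever $|v|\le\varepsilon_0t^{1-\kappa}$.
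\end{lemma}

\begin{proof}
Put $\tilde c_r=t^\kappa c_r$, so that $\tilde c_r\le2^\kappa K$ on $U$. Since only $t$ indices are omitted,
\begin{equation}\label{eq:tailvar}
\sum_{r\in U}\tilde c_r^2\asymp t,\qquad
\sum_{r\in U,\ r>z}\tilde c_r^2\gtrsim t\,(t/z)^\gamma\quad\text{for }z\ge t.
\end{equation}
Let $V=\sum_{r\in U}\epsilon_r\tilde c_r$ and $\Phi(\vartheta)=\log\E e^{\vartheta V}$. For $|\vartheta|\le1$, tilt the law of the signs by $e^{\vartheta V-\Phi(\vartheta)}$. The signs stay independent and have means $\tanh(\vartheta\tilde c_r)$. The sum $V$ now has mean $\Phi'(\vartheta)$ and variance
\[
\sigma_\vartheta^2=\Phi''(\vartheta)=\sum_{r\in U}\tilde c_r^2\operatorname{sech}^2(\vartheta\tilde c_r)\asymp t.
\]
Its characteristic function $\varphi_\vartheta$ satisfies
\[
|\varphi_\vartheta(\xi)|^2=\prod_{r\in U}\big(1-\operatorname{sech}^2(\vartheta\tilde c_r)\sin^2(\xi\tilde c_r)\big).
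\]
Keep only the factors with $r>z:=t\max\{1,(K|\xi|)^{1/\kappa}\}$, for which $|\xi|\tilde c_r\le1$. By~\eqref{eq:tailvar} and the identity $2-\gamma/\kappa=1/\kappa$,
\[
|\varphi_\vartheta(\xi)|\le\exp\big(-\Omega(t\min\{\xi^2,|\xi|^{1/\kappa}\})\big).
\]
Because $\kappa>1/2$, the characteristic function of $(V-\Phi'(\vartheta))/\sigma_\vartheta$ at $\omega$ is then bounded in modulus by $\exp(-\Omega(\min\{\omega^2,|\omega|^{1/\kappa}\}))$. In particular this variable has a smooth density $g_\vartheta$.

The summands of $V$ are uniformly bounded and $\sigma_\vartheta\to\infty$. The central limit theorem therefore applies along every sequence of admissible $(U,c,\vartheta)$ with $t\to\infty$. By Fourier inversion and dominated convergence, $g_\vartheta$ and its first two derivatives converge uniformly to those of the standard normal density. As the sequence was arbitrary, the convergence is also uniform in $(U,c,\vartheta)$.

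The untilted density of $V$ is
\[
\tilde f(v)=e^{\Phi(\vartheta)-\vartheta v}\,\sigma_\vartheta^{-1}\,
g_\vartheta\big((v-\Phi'(\vartheta))/\sigma_\vartheta\big).
\]
Taking $\vartheta=0$ gives $\tilde f(0)\asymp\|\tilde f\|_\infty\asymp t^{-1/2}$. At $v=\Phi'(\vartheta)$ we get $\tilde f(v)>0$ and $(\log\tilde f)''(v)=-(1+o(1))\sigma_\vartheta^{-2}$. Since $\Phi'(0)=0$ and $\Phi''\asymp t$, these points cover an interval $[-\varepsilon_0t,\varepsilon_0t]$. Finally, $f_U(v)=t^\kappa\tilde f(t^\kappa v)$.
\end{proof}

\subsection{Reading a Single Example}
Let $n$ be a large integer and $m=\lceil\log^2n\rceil$. Call a positive sequence $(c_r)_{r\ge1}$ \emph{regular} if
\[
K^{-1}r^{-\kappa}\le c_r\le Kr^{-\kappa}\qquad\text{for all }r\ge m.
\]
Fix a regular sequence and a set $H\subset\{n+1,n+2,\dots\}$ of \emph{hidden} ranks. Put $Y=\sum_r\epsilon_rc_r$.

An \emph{$L$-padded reader} first sees $Y$ and $\epsilon_1,\dots,\epsilon_m$, and then proceeds in rounds. In each round it uses what it has seen either to stop or to choose an unrevealed rank. It is shown the sign at that rank and then, one at a time, the signs at the $L$ smallest unrevealed ranks. Let $\tau\ge m$ be the total number of signs revealed.

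When $t$ signs have been revealed, let $U_t$ be the set of unrevealed ranks, and let
\[
R_t=\sum_{r\in U_t}\epsilon_rc_r,\qquad S_t=\sum_{r\in H\setminus U_t}\epsilon_rc_r.
\]
Both are known to the reader. The sum $R_t+S_t$ equals $Y$ minus the revealed non-hidden terms, so it can be computed \emph{without} the hidden signs.

For $t<\tau$, let $r_t$ be the next rank to be revealed, and abbreviate $c=c_{r_t}$. Then
\begin{equation}\label{eq:split}
f_{U_t}(v)=\tfrac12f_{U_{t+1}}(v-c)+\tfrac12f_{U_{t+1}}(v+c).
\end{equation}
Define $\Pi_t(v)=f_{U_{t+1}}(v-c)/(2f_{U_t}(v))$, with the value $1/2$ if the denominator vanishes. For any finite set $Q$ of ranks,
\[
\P(\epsilon_Q=e\mid Y)=2^{-|Q|}f_{\mathbb N\setminus Q}\Big(Y-\sum_{r\in Q}e_rc_r\Big)\Big/f_{\mathbb N}(Y).
\]
Given $Y$, the event that the reader follows a particular path depends only on the signs along that path. Hence the conditional probability that the next sign is $+1$ is
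\begin{equation}\label{eq:pi}
\pi_t=\Pi_t(R_t).
\end{equation}
We compare it with a prediction that does not use the hidden signs:
\[
\bar\pi_t=\begin{cases}
\text{the point of $[\tfrac14,\tfrac34]$ nearest to }\Pi_t(R_t+S_t),& t<n\text{ and }r_t\notin H,\\
\tfrac12,&\text{otherwise.}
\end{cases}
\]
Write $\kl$ for the relative entropy between Bernoulli laws. Since $\bar\pi_t\in[\frac14,\frac34]$,
\begin{equation}\label{eq:klbound}
\kl(\pi_t\|\bar\pi_t)\le\min\big\{\log4,\ \tfrac{16}3(\pi_t-\bar\pi_t)^2\big\}.
\end{equation}

\begin{lemma}[One Example]\label{lem:single}
There is an integer $L=L(\kappa,K)$ such that, for every fixed $q$ and all sufficiently large $n$, every $L$-padded reader with $\tau\le n^q$ satisfies
\[
\E\sum_{t=m}^{\tau-1}\kl(\pi_t\|\bar\pi_t)\ \lesssim\ \Delta:=\frac{1+\E[\tau-m]}{n}.
\]
The threshold for $n$ depends only on $\kappa$, $K$ and $q$.
\end{lemma}

\begin{proof}
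We may decrease $\varepsilon_0$ in Lemma~\ref{lem:density} without changing its other constants. We choose $\varepsilon_0$ first, then $L\ge4$, and then take $n$ large. Put $\delta=Kn^{-\kappa}$, which bounds every hidden coefficient.

\emph{Step 1: The residual stays in the bulk.}
Among the first $t$ revealed ranks, the number chosen by the reader is $\nu_t\le1+(t-m)/(L+1)\le2t/L$. Each of the others was the smallest unrevealed rank at the time. Thus all ranks up to $t-\nu_t\ge\max\{m,t/2\}$ are revealed, and Lemma~\ref{lem:density} applies to $U_t$.

The revealed set differs from $\{1,\dots,t\}$ in at most $2\nu_t$ ranks, each with coefficient at most $K(t/2)^{-\kappa}$. For $t\le n$, every revealed hidden rank is one of these. Let $Y_t=\sum_{r>t}\epsilon_rc_r$. Taking $L$ large gives the deterministic bounds
\[
|R_t-Y_t|\le\tfrac18\varepsilon_0t^{1-\kappa}\quad(m\le t\le\tau),\qquad
|S_t|\le\tfrac18\varepsilon_0t^{1-\kappa}\quad(m\le t\le\min\{\tau,n\}).
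\]
Let $\zeta$ be the first $t\in[m,\tau]$ with $|R_t|>\frac12\varepsilon_0t^{1-\kappa}$, or $\infty$ if there is none. The variable $Y_t$ does not depend on the reader and has variance $O(t^{1-2\kappa})$. Hoeffding's inequality gives
\begin{equation}\label{eq:zeta}
\P(\zeta<\infty)\le\sum_{t\ge m}\P\big(|Y_t|>\tfrac38\varepsilon_0t^{1-\kappa}\big)\le e^{-\Omega(m)}.
\end{equation}
Define the stopping time $T=\min\{\tau,n,\zeta\}$.

Fix $t<T$. The interval $J_t=\{v:|v|\le\frac58\varepsilon_0t^{1-\kappa}\}$ contains $0$, $R_t$ and $R_t+S_t$. Since $c\lesssim t^{-\kappa}$, Lemma~\ref{lem:density} for $U_{t+1}$ applies on all of $[v-c,v+c]$ when $v\in J_t$. The log-odds of $\Pi_t(v)$ equal $\log f_{U_{t+1}}(v-c)-\log f_{U_{t+1}}(v+c)$. They vanish at $v=0$ and have derivative $O(ct^\gamma)$ on $J_t$. Therefore
\begin{equation}\label{eq:lip}
\Pi_t(0)=\tfrac12,\qquad |\Pi_t(v)-\Pi_t(v')|\lesssim c\,t^\gamma|v-v'|\quad(v,v'\in J_t).
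\end{equation}
In particular $|\pi_t-\frac12|\lesssim\varepsilon_0$. We choose $\varepsilon_0$ so that $\pi_t\in[\frac14,\frac34]$.

\emph{Step 2: The score is a martingale.}
On the event $\zeta>m$, let $\rho_t=\psi_{U_t}(R_t)$ for $m\le t\le T$. On the event $\zeta=m$, let $\rho_m=0$. Differentiating~\eqref{eq:split} shows that, for $t<T$,
\[
\rho_t=\pi_t\,\psi_{U_{t+1}}(R_t-c)+(1-\pi_t)\,\psi_{U_{t+1}}(R_t+c).
\]
So $(\rho_t)$, stopped at $T$, is a martingale. By Lemma~\ref{lem:density} and $\psi_{U_t}(0)=0$,
\begin{equation}\label{eq:score}
|\rho_{t+1}-\rho_t|\lesssim ct^\gamma\lesssim t^{(\gamma-1)/2}\quad(t<T),\qquad
|\rho_t|\asymp t^\gamma|R_t|\quad(t\le T,\ t<\zeta).
\end{equation}
Its quadratic variation is thus $O(T^\gamma)$, and $|\rho_m|\lesssim m^\kappa$.

We use Burkholder's inequality~\citep{burkholder}: for $p\ge2$, a martingale $M$ started at zero satisfies
\[
\E\max_t|M_t|^p\le A_p\,\E\Big(\sum_t(M_{t+1}-M_t)^2\Big)^{p/2}.
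\]
Let $\rho^*=\max_{m\le t\le T}|\rho_t|$ and $p=2(1+\gamma)/\gamma$. Then $\E(\rho^*)^p\lesssim m^{\kappa p}+\E T^{1+\gamma}$. Young's inequality gives $T(\rho^*)^2\le T^{1+\gamma}+(\rho^*)^p$. We also have $T^{1+\gamma}\lesssim m^{1+\gamma}+n^\gamma(\tau-m)$ and $\delta^2=K^2n^{-1-\gamma}$. Every fixed power of $m$ is $o(n^\gamma)$, so
\begin{equation}\label{eq:key}
\delta^2\,\E T^{1+\gamma}\lesssim\Delta,\qquad
\delta^2\,\E\big[T(\rho^*)^2\big]\lesssim\Delta.
\end{equation}

\emph{Step 3: Steps with $t<T$.}
If $r_t\in H$, then~\eqref{eq:lip} and~\eqref{eq:score} give
\begin{equation}\label{eq:bias}
|\pi_t-\tfrac12|\lesssim\delta t^\gamma|R_t|\lesssim\delta\rho^*.
\end{equation}
By~\eqref{eq:klbound} and~\eqref{eq:key}, these steps contribute $O(\Delta)$ in expectation.

If $r_t\notin H$, then $\pi_t\in[\frac14,\frac34]$ and~\eqref{eq:lip} give $|\pi_t-\bar\pi_t|\lesssim t^{(\gamma-1)/2}|S_t|$. These steps contribute $O(T^\gamma(S^*)^2)$, where $S^*=\max_{m\le t\le T}|S_t|$.

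We have $S_m=0$. Write $S_t$ as a martingale $M_t$ plus its predictable drift, both stopped at $T$, and let $M^*=\max_t|M_t|$. The increments of $M$ are at most $2\delta$. The drift changes only at hidden steps, by $c(2\pi_t-1)=O(\delta^2\rho^*)$ according to~\eqref{eq:bias}. Hence
\[
T^\gamma(S^*)^2\lesssim T^\gamma(M^*)^2+T^{\gamma+2}\delta^4(\rho^*)^2.
\]
The second term is at most $K^2\delta^2T(\rho^*)^2$, because $T\le n$. For the first, the inequalities of Young and Burkholder give
\[
\E\big[T^\gamma(M^*)^2\big]\le\delta^2\,\E\big[T^{1+\gamma}+(M^*/\delta)^{2(1+\gamma)}\big]\lesssim\delta^2\,\E T^{1+\gamma}.
\]
Both terms have expectation $O(\Delta)$ by~\eqref{eq:key}.

\emph{Step 4: Steps with $t\ge T$.}
If such steps exist, then either $\zeta\le n$ or the event $G=\{\tau>n,\ \zeta>n\}$ occurs. By~\eqref{eq:klbound} and~\eqref{eq:zeta}, the first case contributes at most $n^qe^{-\Omega(m)}\log4\le1/n$.

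The event $G$ is determined at time $n$. On it $T=n$, and $\bar\pi_t=\frac12$ at all remaining steps. By~\eqref{eq:pi}, the sign observed at step $t$ had conditional probability $f_{U_{t+1}}(R_{t+1})/(2f_{U_t}(R_t))$. The log-likelihood ratios telescope:
\[
\E\Big[\mathbf 1_G\sum_{t=n}^{\tau-1}\kl(\pi_t\|\tfrac12)\Big]
=\E\Big[\mathbf 1_G\log\frac{f_{U_\tau}(R_\tau)}{f_{U_n}(R_n)}\Big].
\]
Lemma~\ref{lem:density} bounds the numerator by $O(\tau^{\gamma/2})$. On $G$ it also gives
\[
\log f_{U_n}(R_n)\ge\tfrac\gamma2\log n-O(1+n^\gamma R_n^2),
\]
and~\eqref{eq:score} gives $n^\gamma R_n^2\lesssim n^{-\gamma}\rho_n^2\lesssim\delta^2T(\rho^*)^2$. The logarithm of the ratio is therefore at most a constant times
\[
1+\log(\tau/n)+\delta^2T(\rho^*)^2\ \le\ 2(\tau-m)/n+\delta^2T(\rho^*)^2.
\]
The right side has expectation $O(\Delta)$ by~\eqref{eq:key}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
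\begin{proof}
Here $0\le s<1$ and $2\beta=\alpha+1-s$. Set
\[
\kappa=\frac{\beta}{1-s}=\frac12+\frac{\alpha}{2(1-s)}>\frac12.
\]

\emph{The terms of a label are regular.}
For one example, list the nonzero numbers $|w_jx_j|$ in decreasing order as $c_1\ge c_2\ge\cdots$, breaking ties by index. The count $Z(z)=\#\{j:|w_jx_j|\ge z\}$ is a sum of independent Bernoulli variables, with mean $\E\sum_{j\le(|w_1|/z)^{1/\beta}}j^{-s}$. For $0<z\le h_1$ this mean is at least $\frac12p_*(h_1/z)^{1/\kappa}$. For all $z>0$ it is at most $z^{-1/\kappa}\E|w_1|^{1/\kappa}/(1-s)$, which is finite because $1/\kappa<2$.

We can therefore fix $K\ge1$ so that $\E Z(Kr^{-\kappa})\le r/2$ and $\E Z(K^{-1}r^{-\kappa})\ge2r$ for all $r\ge1$. By Chernoff's bounds, $K^{-1}r^{-\kappa}\le c_r\le Kr^{-\kappa}$ with probability at least $1-2e^{-r/6}$.

Let $n=\lfloor(2Kh_2)^{-1/\kappa}k^{1-s}\rfloor$ and $m=\lceil\log^2n\rceil$. A union bound shows that all $C\le k^2$ examples are regular, except with probability $k^2e^{-\Omega(m)}=o(1)$. Regularity is determined by $\mathcal W$. From now on, fix a value of $\mathcal W$ for which it holds.

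In a regular example, every rank $r\le n$ has $c_r\ge K^{-1}n^{-\kappa}\ge2h_2k^{-\beta}$. A coordinate in $B$ contributes a term of size at most $h_2k^{-\beta}$. So the ranks of the coordinates in $B$ form a set $H\subset\{n+1,n+2,\dots\}$, which we call hidden.

\emph{A more informative transcript.}
For each nonzero term of example $d$, let $\epsilon_{dj}=\operatorname{sign}(w_jx_{dj})$. These signs are independent and uniform, and they are independent of $\mathbf b$. The labels are functions of these signs alone. Reading an entry outside $B$ reveals $\epsilon_{dj}$. Reading an entry in $B$ reveals $b_j\epsilon_{dj}$.

At the start, give the learner all $C$ labels and the entries of the first $m$ ranks in every example. This information is independent of $\mathbf b$. Whenever the learner reads an unrevealed entry, also show it the $L$ smallest unrevealed ranks of that example, one at a time, with $L$ as in Lemma~\ref{lem:single}. The resulting transcript determines the original one. If $\tau_d$ ranks of example $d$ are eventually revealed, then
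\begin{equation}\label{eq:total}
\sum_{d\le C}(\tau_d-m)\le(L+1)C.
\end{equation}

\emph{The chain rule.}
Consider the bits revealed after the start, in order. The information that a bit gives about $\mathbf b$, conditionally on the past, is at most the expected relative entropy between its law given $\mathbf b$ and the past, and any prediction computed from the past alone.

Given $\mathbf b$ and the labels, the examples are independent, and the event of following a given transcript is a product of events on the separate examples. The conditional law of the next sign $\epsilon_{dj}$ is therefore given by~\eqref{eq:pi} for example $d$. We predict it by $\bar\pi_t$ for that example. At a non-hidden rank, $\bar\pi_t$ can be computed without $\mathbf b$. At a hidden rank, $\bar\pi_t=\frac12$, and multiplying the sign by $b_j$ does not change its relative entropy from a fair coin. It follows that
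\[
I(\mathbf b;\mathrm{transcript})\le\sum_{d\le C}\E\sum_{t=m}^{\tau_d-1}\kl\big(\pi_t^{(d)}\,\big\|\,\bar\pi_t^{(d)}\big).
\]

Fix $d$, and condition on $\mathbf b$ and on all signs in the other examples. The signs of example $d$ are still independent and uniform, and the learner acts on them as an $L$-padded reader. Also $\tau_d\le m+(L+1)k^2\le n^q$ for $q=3/(1-s)$ and large $k$. Lemma~\ref{lem:single} and~\eqref{eq:total} now give
\[
I(\mathbf b;\mathrm{transcript})\lesssim\sum_{d\le C}\frac{1+\E[\tau_d-m]}{n}\lesssim\frac Cn\asymp Ck^{\alpha_1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Since $\ell^\star$ is nonincreasing, we may assume that $C$ is large. Let $k$ be the least integer with $A_0C\le p_*k^{1-\alpha_1}/8$. Then $k\asymp C^{1/(1-\alpha_1)}$ and $C\le k^2$.

Condition on a value of $\mathcal W$ for which the bound of Lemma~\ref{lem:info} holds. For $j\in B$, let $\mu_j$ be the mean of $b_j$ given the transcript. The $b_j$ are independent and uniform, so Pinsker's inequality gives
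\[
\frac12\sum_{j\in B}\E\mu_j^2\le\sum_{j\in B}I(b_j;\mathrm{transcript})\le I(\mathbf b;\mathrm{transcript})\le\frac{p_*k}{8}.
\]
Given the transcript, $w_j$ has variance at least $h_1^2(1-\mu_j^2)$. Hence
\[
\sum_{j\in B}\E(\hat w_j-w_j)^2\ge h_1^2\big(|B|-p_*k/4\big).
\]
Now average over $\mathcal W$. We have $\E|B|=p_*k$ and $|B|\le k$, and the exceptional event has probability $o(1)$. By~\eqref{eq:bessel},
$\ell\ge\lambda_{2k}h_1^2p_*k/2\gtrsim k^{-\alpha}$.
\end{proof}

\section{The Gaussian Embedding}\label{app:embedding}

\subsection{Upper Bound in Theorem~\ref{thm:embedding}}
\begin{proof}
Apply Proposition~\ref{prop:upper} with $N=k$. This costs $O(k^2+k^{\bar s})$ and gives $\hat\bw\in\mathbb R^k$ with loss $O(k^{-\alpha})$. Consequently $\E\|\hat\bw\|^2\lesssim k+k^{-\alpha}/\lambda_k\lesssim k$.

Let $\mathbf G$ be the top-left $9k\times k$ block of $\bu$. An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values within $\sqrt b+z$ of $\sqrt a$, except with probability $2e^{-z^2/2}$~\citep{davidson}. So those of $\mathbf G$ lie in $[\sqrt k,5\sqrt k]$, except with probability $2e^{-k/2}$. Starting from zero, iterate
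\[
\bth\leftarrow\bth+\tfrac1{25k}\mathbf G(\hat\bw-\mathbf G^\top\bth).
\]
On the singular-value event, the residual shrinks by a factor of at most $24/25$ at each step, and $\bth$ stays in the column space of $\mathbf G$. After $O(\log k)$ steps,
\[
\|\hat\bw-\mathbf G^\top\bth\|\le k^{-\alpha-1}\|\hat\bw\|,\qquad\|\bth\|\le2\|\hat\bw\|/\sqrt k.
\]
Check these two inequalities, and output zero if either fails. Failure adds $O(e^{-k/2})$ to the loss, since $\mathbf G$ is independent of $\bw$.

On success, the first $k$ coordinates contribute $O(k^{-\alpha})$. The remaining columns of $\bu$ are independent of $\bth$ and $\bw$, so they contribute at most $(1+\E\|\bth\|^2)\sum_{j>k}\lambda_j\lesssim k^{-\alpha}$. The total cost is $O(k^2\log k+k^{\bar s})$. Take $k\asymp\min\{(C/\log C)^{1/2},C^{1/\bar s}\}$.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:embedding}}
We use the following case of the master tail bound for adapted matrix sequences~\citep{tropp}. Let $\mathbf A_i$ be predictable symmetric $d\times d$ matrices with $\sum_i\mathbf A_i^2\preceq R\,\mathbf I$, and let each $g_i$ be standard normal given the past. Then
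\begin{equation}\label{eq:tropp}
\P\Big(\lambda_{\max}\Big(\sum_ig_i\mathbf A_i\Big)\ge z\Big)\le d\,e^{-z^2/(2R)}.
\end{equation}

\begin{proof}
For $s\ge1$, the term $C^{-\alpha/\bar s}$ follows from Proposition~\ref{prop:unseen}, with $\bu$ treated as part of the seed. For $s<1$ it is dominated by the first term, which we now prove.

Let $R=\lfloor k/\log k\rfloor$ and $h=\lfloor\varepsilon k/\log k\rfloor$, for a small constant $\varepsilon>0$. Let $k$ be the least integer $k\ge3$ with $C\le hR$. Then $k\asymp\sqrt C\log C$ and $C\le k^2$. Give the learner $\bw$, all examples, and all columns of $\bu$ beyond the $k$th. Restrict $\bw$ and the rows $\bu_i$ to their first $k$ coordinates. By~\eqref{eq:bessel}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\Big\|\bw-\sum_i\theta_i\bu_i\Big\|^2\gtrsim k.
\end{equation}
The restricted rows are i.i.d., so we may assume that every entry read lies in the first $C$ rows.

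Call a row or column \emph{heavy} if more than $R$ of its entries are read, and \emph{light} otherwise. There are at most $h$ heavy rows and at most $h$ heavy columns. Let $W\subset\mathbb R^k$ be spanned by the heavy rows and the coordinate vectors of the heavy columns.

\emph{The teacher is far from $W$.}
With probability $1-o(1)$, at least $p_*k/2$ coordinates of $\bw$ have magnitude at least $h_1$. Fix such a $\bw$, and fix any $h$ of the first $C$ rows and any $h$ columns. After these columns are deleted, $\bw$ has squared norm at least $h_1^2p_*k/4$. The chosen rows span a uniformly random $h$-dimensional subspace of the remaining coordinates. The fraction of the squared norm that it captures has the law of $\chi^2_h/(\chi^2_h+\chi^2_{k-2h})$, with independent chi-squared variables. This exceeds $1/2$ with probability $e^{-\Omega(k)}$. There are at most $(Ck)^h\le e^{3\varepsilon k}$ choices of rows and columns. For small $\varepsilon$, a union bound shows that with probability $1-o(1)$,
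\begin{equation}\label{eq:far}
\operatorname{dist}(\bw,W)^2\ge h_1^2p_*k/8.
\end{equation}

\emph{The other entries read form a matrix of small norm.}
Let $\mathbf V$ be the $C\times k$ matrix that retains an entry of $\bu$ if that entry is read at a time when its row and its column each have fewer than $R$ earlier reads. All other entries of $\mathbf V$ are zero. Every entry that is read but not retained lies in a heavy row or a heavy column.

Apply~\eqref{eq:tropp} to the symmetric dilation of $\mathbf V$, adding one entry at a time. The sum of squares is diagonal and counts the retained entries in each row and column, so it is at most $R\,\mathbf I$. Thus, except with probability $(C+k)k^{-3}=o(1)$,
\begin{equation}\label{eq:small}
\|\mathbf V\|\le\sqrt{6k}.
\end{equation}

\emph{Conclusion.}
After the learner has output $\bth$, reveal the heavy rows in full, and condition on everything revealed. The events~\eqref{eq:far} and~\eqref{eq:small} are now determined. The unread entries of the light rows are still independent standard normals, and each light row has at least $k/2$ of them.

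Let $\bth'$ be $\bth$ with its heavy-row coordinates set to zero, and pad $\mathbf V$ with zero rows if needed. The conditional mean of $\sum_i\theta_i\bu_i$ lies in $\mathbf V^\top\bth'+W$. Splitting the error into bias and variance, its conditional mean square is at least
\[
\big(\operatorname{dist}(\bw,W)-\|\mathbf V\|\,\|\bth'\|\big)_+^2+\tfrac k2\|\bth'\|^2.
\]
Suppose that~\eqref{eq:far} and~\eqref{eq:small} hold. If $\|\mathbf V\|\|\bth'\|\le\frac12\operatorname{dist}(\bw,W)$, the first term is $\gtrsim k$. Otherwise $\|\bth'\|\gtrsim1$, and the second term is $\gtrsim k$. This proves~\eqref{eq:goal}, and so $\ell\gtrsim k\lambda_k\asymp(C\log^2C)^{-\alpha/2}$.
\end{proof}

\end{document}
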